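\documentclass{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\Propose}{\mathsf{Propose}}
\newcommand{\Certify}{\mathsf{Certify}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{What Does Robust Collaboration Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

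\begin{abstract}
We study the task of learning a class of VC-dimension $d$ for each of $n$ users, up to $k$ of whom are adversarial. We show that its sample complexity, at error $\eps$ and failure probability $\delta$, is
\[\Theta\left(\frac{d(k+\ln n)+n\ln((d+k)/\delta)}{\eps}\right),\]
with no restriction on the relative sizes of $n$, $d$ and $k\le n$. The upper bound improves that of Qiao (2018). It is attained with $O(n)$ calls to an ordinary PAC learner, which refutes the conjectured tradeoff between samples and oracle calls in that paper. The lower bound shows that $\Omega(d\ln n/\eps)$ samples are needed even without adversaries and for arbitrarily large $d$. This answers questions of Awasthi, Haghtalab and Zhao (2023) and of Deng and Qiao (2024).
\end{abstract}

\section{Introduction}
Suppose that a network of clinics wants to learn a diagnostic rule. The correct rule is the same everywhere, but each clinic sees its own population and needs a classifier that is accurate on that population. Sharing records should save data. Some clinics, however, may submit corrupted records, and nobody knows which ones.

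Qiao~\cite{qiao} formalized such situations as \emph{Robust Collaborative Learning}, extending a model of Blum, Haghtalab, Procaccia and Qiao~\cite{bhpq}. For $n$ users, at most an $\eta$ fraction of them adversarial, the main theorem of~\cite{qiao} states that
\begin{equation}\label{eq:old}
O\left(\frac{d\ln(1/\eps)}{\eps}(\eta n+\ln n)+\frac{n\ln(n/\delta)}{\eps}\right)
\end{equation}
samples suffice. The bound was shown to be tight when $\eps$ and $\delta$ are constants and $n=\Theta(d)$.

Two issues remained. First, the case $n=\Theta(d)$ does not separate $d\ln n$ from $n\ln n$. It leaves open whether a rich class must be paid for $\ln n$ times, or only once. Second, the algorithm behind~\eqref{eq:old} examines exponentially many sets of users, and it was conjectured that efficient algorithms gain almost nothing from collaboration. We therefore ask: \emph{how many samples does robust collaboration need, and can an efficient algorithm make do with that many?}

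\subsection{Model and Preliminaries}
We use the model of~\cite{qiao}. A known class $\F$ of binary functions on $\X$ has VC-dimension $d\ge1$ and contains an unknown target $f^*$. Each user $i\in[n]$ has an unknown distribution $\D_i$ and an oracle $\O_i$, which the algorithm may query adaptively. A \emph{truthful} oracle answers with $(x,f^*(x))$ for a fresh $x\sim\D_i$. An \emph{adversarial} oracle answers with any pair in $\X\times\{0,1\}$. The set of adversaries is fixed but unknown; they may collude and observe the entire past. We write $\err_{\D}(f)=\Pr_{x\sim\D}[f(x)\ne f^*(x)]$, and throughout
\[k=\lfloor\eta n\rfloor.\]

\begin{definition}[\cite{qiao}]
An \emph{$(\eps,\delta,\eta)$-learning algorithm} outputs $f_1,\ldots,f_n:\X\to\{0,1\}$ with the following guarantee whenever there are at most $k$ adversaries: with probability at least $1-\delta$, every truthful user $i$ has $\err_{\D_i}(f_i)<\eps$. The \emph{sample complexity} $m_{n,d}(\eps,\delta,\eta)$ is the infimum, over such algorithms, of the expected number of queries on the worst class of VC-dimension $d$ and the worst admissible oracles. The \emph{overhead} is $o(n,d,\eta)=m_{n,d}(0.1,0.1,\eta)/m_{1,d}(0.1,0.1,0)$.
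\end{definition}

The class is accessed through a \emph{consistency oracle} $\O_{\F}$, a fixed map that sends a labeled sample to a consistent member of $\F$, or to $\bot$ if there is none. We make the usual measurability assumptions and use an optimal PAC learner as a black box.

\begin{fact}[{Hanneke~\cite[Theorem 2 and its proof]{hanneke}}]\label{fact:pac}
There are a universal constant $C_0\ge1$ and a procedure $\Learn$ with the following property. For every distribution $\D$, target $f^*\in\F$, size $M\ge1$ and $\beta\in(0,1)$, if $S$ consists of $M$ independent labeled examples from $\D$, then with probability at least $1-\beta$,
\[\err_{\D}(\Learn(S))\le C_0\cdot\frac{d+\ln(1/\beta)}{M}.\]
The procedure calls $\O_{\F}$ on $O(M)$ subsamples and returns the majority vote of the answers.
\end{fact}

We extend $\Learn$ to arbitrary inputs by reading $\bot$ as the constant function $0$. Rawal and Zhivotovskiy~\cite{rz} recently proved the same error bound for the majority vote of three consistent classifiers trained on disjoint thirds of $S$. Either learner can be used below; the choice affects only the amount of computation.

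\subsection{Our Results}
\begin{theorem}\label{thm:main}
For all $n\ge2$, $d\ge1$, $\eta\in[0,1]$ and $\eps,\delta\in(0,0.1]$,
\[m_{n,d}(\eps,\delta,\eta)=\Theta\left(\frac{d(k+\ln n)+n\ln((d+k)/\delta)}{\eps}\right),\]
where the hidden constants are universal. The upper bound is attained by an algorithm that obeys it on every execution and calls $\Learn$ only $O(n)$ times.
\end{theorem}

Since $m_{1,d}(0.1,0.1,0)=\Theta(d)$, the overhead is
\[o(n,d,\eta)=\Theta\left(\eta n+\ln n+\frac nd\ln(1+d+\eta n)\right).\]

\paragraph{Fewer samples suffice.}
Section~\ref{sec:upper} improves both terms of~\eqref{eq:old}. The factor $\ln(1/\eps)$ disappears. The cost of checking the users drops from $\ln(n/\delta)/\eps$ per user to $\ln((d+k)/\delta)/\eps$, which for fixed $d$ and $k$ does not grow with $n$. (When $d>n$, any excess of the latter over the former is absorbed by the first term.)

\paragraph{Efficiency costs no extra samples.}
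Conjecture 5.1 of~\cite{qiao} asserts that, for $\alpha>-1$, $\beta<1$ and $\eta=\Omega(n^\alpha)$, overhead $O(n^\beta)$ is impossible with polynomially many calls to $\O_{\F}$. Theorem~\ref{thm:main} refutes it. Take $\eta=n^\alpha$ with any $\alpha\in(-1,0)$, in the regime $n=O(d)$ where the overhead bounds of~\cite{qiao} are stated. Our algorithm then has overhead $O(n^{1+\alpha})$ and makes polynomially many calls to $\O_{\F}$. With the learner of~\cite{rz} it makes $O(n)$ calls, the same order as learning for each user separately.

\paragraph{The factor $\ln n$ multiplies the VC-dimension.}
Section~\ref{sec:lower} shows that every term is necessary. Its main step is an $\Omega(d\ln n/\eps)$ lower bound with no adversaries, valid however large $d$ is. This bound was posed as an open problem by Deng and Qiao~\cite{dq}. It also applies when all users must receive the same classifier, and so answers Problem~2 of Awasthi, Haghtalab and Zhao~\cite{ahz}, which asks whether multi-distribution learning needs $\Omega(d\ln n)$ samples.

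\section{Related Work}
The closest work is~\cite{qiao}. To our knowledge,~\eqref{eq:old} was still the best general upper bound in the presence of adversaries. We keep the outer loop of~\cite{bhpq,qiao}, which repeatedly trains, tests and retires a constant fraction of the users. From~\cite{qiao} we also take the ideas of searching for a truthful subset and of serving the last users individually. The $\Omega(kd/\eps)$ lower bound is from that paper as well.

Without adversaries, Chen, Zhang and Zhou~\cite{czz} learn one common classifier from $O((d+n)\ln(n/\delta)/\eps)$ samples, already using Hanneke's learner as a black box. Nguyen and Zakynthinou~\cite{nz} obtained similar results concurrently. Blum et al.~\cite{bhpq} proved an $\Omega(\ln n)$ overhead for $n=d$, and Chen et al.\ state the extension $\Omega(\max\{d\ln n,n\ln d\}/\eps)$. For $d>n$, however, their instance gives each user a problem of VC-dimension $\Theta(d/n)$. Such problems can be solved one at a time with $O((d+n\ln(n/\delta))/\eps)$ samples in total, so the instance does not yield $d\ln n$ when $d\gg n$. The later papers~\cite{ahz,dq} list that bound as open.

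The agnostic version of the problem is understood up to logarithmic factors~\cite{hjz,peng,zzcdl}. A term $n\ln(\min\{n,d\}/\delta)$ occurs in the agnostic lower bound of Haghtalab, Jordan and Zhao~\cite{hjz}. Our Lemma~\ref{lem:search} uses the idea of planting rare examples from~\cite{bhpq,czz,hjz}, and adds the dependence on $k$. Haghtalab, Montasser and Qiao~\cite{hmq} use linear functions over $\mathbb F_2$, together with difficulty levels that stay hidden while the samples are linearly independent, to prove lower bounds for algorithms with few rounds of sampling. Our hard instance shares these two ingredients. Their users hold independent subspaces, whereas ours hold nested information. The nesting lets each of the logarithmically many levels cost $\Omega(d)$ samples, even for a fully adaptive algorithm.

Deng and Qiao~\cite{dq} allow several different labeling functions, and give efficient algorithms when the marginals coincide or when inconsistency is always witnessed by two examples. Our algorithm needs no such assumption. Konstantinov et al.~\cite{kfal} study adversarial sources with datasets of fixed size and a single learning task.

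\section{An Efficient Iterative Algorithm}\label{sec:upper}
This section proves the upper bound in Theorem~\ref{thm:main}.

\subsection{Algorithm}
In each round we divide the active users into \emph{blocks}, enough of them that most blocks contain at most $t$ adversaries. This is the familiar grouping device behind the median of means. Each block consists of $2t$ \emph{cells} of equal size, and a \emph{team} is a union of $t$ cells of one block. A block has at most $4^t$ teams. If it has at most $t$ adversaries, one of its teams is entirely truthful. We train a classifier for every team on shared data, and then test all of them on fresh data.

A round trains on about $k/t+1$ blocks, so a constant $t$ would cost $kd/\eps$ samples in every round. We instead take $t=r^2$ in round $r$, until $t$ reaches a cap $\tau$ of the same order as the number of rounds. Then the values $1/t$ have a bounded sum, while $4^t$ remains $O(\sqrt n)$. The parameters are
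\begin{gather*}
\tau=\left\lceil\frac14\log_2\frac{2n}{k+1}\right\rceil\ge1,\qquad K=4k+2\tau,\\
t_r=\min\{r^2,\tau\},\qquad b_r=\left\lfloor\frac{2k}{t_r}\right\rfloor+1,\qquad
\lambda_r=3r^2+\left\lceil\ln\frac{10(d+k)}{\delta}\right\rceil.
\end{gather*}
Since $2t_rb_r\le K$, the cells in Algorithm~\ref{alg:main} are nonempty. To \emph{abort} is to stop and output arbitrary classifiers.

\begin{algorithm}[H]
\caption{Robust Collaborative Learning by Teams}\label{alg:main}
\KwIn{Parameters $n,d,k,\eps,\delta$.}
$r\gets1$; $G_1\gets[n]$\;
\While{$|G_r|\ge K$}{
  Form $b_r$ disjoint blocks in $G_r$, each made of $2t_r$ cells of $\lfloor|G_r|/(2t_rb_r)\rfloor$ users\;
  \ForEach{block $B$}{
    $(f_H)_H\gets\Propose(B,\lambda_r)$\;
    Run $\Certify(B,(f_H)_H,\lambda_r)$\;
  }
  $G_{r+1}\gets$ the users of $G_r$ that have not been assigned a classifier\;
  \lIf{$|G_{r+1}|>\frac{15}{16}|G_r|$}{abort}
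  $r\gets r+1$\;
}
\ForEach{$i\in G_r$}{
  $f_i\gets\Learn$ applied to $\lceil2C_0(d+\ln(2K/\delta))/\eps\rceil$ fresh examples from $\O_i$\;
}
\Return $f_1,\ldots,f_n$\;
\end{algorithm}

\begin{algorithm}[H]
\caption{$\Propose(B,\lambda)$}
$M\gets\lceil16C_0(d+\lambda+|B|/2)/\eps\rceil$\;
Make $4M$ queries, each to an independent, uniformly random member of $B$\;
\ForEach{team $H$ of $B$}{
  \eIf{at least $M$ queries went to $H$}{$f_H\gets\Learn$ applied to the answers to the first $M$ of them\;}{$f_H\gets0$\;}
}
\Return $(f_H)_H$\;
\end{algorithm}

\begin{algorithm}[H]
\caption{$\Certify(B,(f_H)_H,\lambda)$}
Draw a fresh sample $S_i$ of size $s=\lceil24\lambda/\eps\rceil$ from each $i\in B$\;
\ForEach{team $H$ of $B$}{
  $W_H\gets\{i\in H: f_H\text{ disagrees with at least }\eps s/2\text{ examples of }S_i\}$\;
  \If{$|W_H|\le\min\{d+\lambda,|H|/2\}$}{
    Assign $f_i\gets f_H$ to every $i\in H\setminus W_H$, and return\;
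  }
}
\end{algorithm}

\subsection{Analysis of Subroutines}
In this subsection $\lambda$ is an integer with $\lambda\ge\max\{2,\ln(d+1)\}$, as every $\lambda_r$ is. We say that the users in $W_H$ \emph{object} to $f_H$. Given $f_H$, the truthful members of $H$ object independently. For such a member $i$, the multiplicative Chernoff bounds give
\begin{align}
\err_{\D_i}(f_H)\ge\eps&\implies\Pr[i\notin W_H]\le e^{-\eps s/8}\le e^{-3\lambda},\label{eq:bad}\\
\err_{\D_i}(f_H)\le\eps/4&\implies\Pr[i\in W_H]\le e^{-\eps s/12}\le e^{-2\lambda}.\label{eq:good}
\end{align}
These probabilities may be too large for a union bound over all users. The limit of $d+\lambda$ objections removes the need for one, because a classifier that is bad for many users is rejected altogether.

\begin{lemma}\label{lem:sound}
Let $B$ have $2t$ cells and any number of adversaries, and fix any classifiers $(f_H)_H$. The probability that $\Certify$ assigns some truthful user a classifier of error at least $\eps$ is at most $4^te^{-\lambda}$.
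\end{lemma}
\begin{proof}
Fix a team $H$. Let $V$ be the set of its truthful members $i$ with $\err_{\D_i}(f_H)\ge\eps$, and fix $V_0\subseteq V$ of size $\min\{|V|,d+\lambda+1\}$. Suppose that $f_H$ is assigned to a member of $V$. Then some member of $V_0$ does not object: this is immediate if $V_0=V$, and follows from $|W_H|\le d+\lambda$ otherwise. By~\eqref{eq:bad}, this has probability at most
\[(d+\lambda+1)e^{-3\lambda}\le(d+1)(\lambda+1)e^{-3\lambda}\le e^{-\lambda}.\]
Summing over the teams proves the lemma.
\end{proof}

The next lemma shows that a truthful team meets this limit, however large the team is.

\begin{lemma}\label{lem:progress}
Let $B$ have $2t$ cells and at most $t$ adversaries. With probability at least $1-4e^{-\lambda}$, running $\Propose$ and then $\Certify$ assigns classifiers to at least $|B|/4$ users.
\end{lemma}
\begin{proof}
Fix an entirely truthful team $H$, and put $h=|H|=|B|/2$ and $\Delta=d+\lambda$. Whichever team $\Certify$ accepts, at least $h/2$ users are served. It therefore suffices to show that $|W_H|\le\min\{\Delta,h/2\}$, which we do outside four events of probability at most $e^{-\lambda}$ each.

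The number of training queries to $H$ is binomial with mean $2M$. It is below $M$ with probability at most $e^{-M/4}\le e^{-\lambda}$. Conditioned on which queries go to $H$, their answers are independent labeled examples from the mixture $\frac1h\sum_{i\in H}\D_i$. Write $\xi_i=\err_{\D_i}(f_H)$. By Fact~\ref{fact:pac}, outside a second event of probability $e^{-\lambda}$,
\begin{equation}\label{eq:total}
\sum_{i\in H}\xi_i\le\frac{C_0\Delta h}{M}\le\frac{\eps}{16}\cdot\frac{\Delta h}{\Delta+h}\le\frac{\eps}{16}\min\{\Delta,h\}.
\end{equation}

Condition on an $f_H$ satisfying~\eqref{eq:total}. By Markov's inequality, user $i$ objects with probability at most $2\xi_i/\eps$. Hence $|W_H|$ is a sum of independent indicators with mean $\mu\le\Delta/8$, and
\[\Pr[|W_H|\ge\Delta]\le\frac{\mu^\Delta}{\Delta!}\le(e/8)^\Delta\le e^{-\lambda}.\]
Finally,~\eqref{eq:total} allows at most $h/4$ users with $\xi_i>\eps/4$. By~\eqref{eq:good} and Markov's inequality, more than $h/4$ of the other users object with probability at most $4e^{-2\lambda}\le e^{-\lambda}$. Outside this fourth event, $|W_H|\le h/2$.
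\end{proof}

\subsection{Correctness and Sample Complexity}
\begin{theorem}\label{thm:upper}
For $n\ge2$, $0\le k\le n$ and $\eps,\delta\in(0,0.1]$, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] For any number of adversaries, the probability that it finishes without aborting and gives some truthful user a classifier of error at least $\eps$ is at most $0.55\delta$.
\item[(b)] If there are at most $k$ adversaries, it aborts with probability at most $0.05\delta$.
\item[(c)] Every execution calls $\Learn$ $O(n)$ times and draws $O\big([d(k+\ln n)+n\ln((d+k)/\delta)]/\eps\big)$ samples.
\end{enumerate}
In particular, it is an $(\eps,\delta,\eta)$-learning algorithm.
\end{theorem}

\begin{proof}
We apply Lemmas~\ref{lem:sound} and~\ref{lem:progress} conditionally on the history preceding the relevant call. Since $b_r\le2k+1\le2(d+k)$, we have $b_re^{-\lambda_r}\le\frac\delta5e^{-3r^2}$.

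(a) By Lemma~\ref{lem:sound} and $4e^{-3}<1/5$, the while-loop makes a bad assignment with probability at most
\[\sum_{r\ge1}b_r4^{t_r}e^{-\lambda_r}\le\frac\delta5\sum_{r\ge1}(4e^{-3})^{r^2}\le\frac\delta{20}.\]
Fewer than $K$ users reach the final loop. By Fact~\ref{fact:pac}, each truthful one gets error at most $\eps/2$ except with probability $\delta/(2K)$. The total failure probability is at most $0.55\delta$.

(b) In round $r$, at most $k/t_r<b_r/2$ blocks have more than $t_r$ adversaries. The conclusion of Lemma~\ref{lem:progress} holds for all other blocks in all rounds, except with probability
\[\sum_{r\ge1}4b_re^{-\lambda_r}\le\frac{4\delta}5\sum_{r\ge1}e^{-3r^2}\le\frac\delta{20}.\]
The blocks of a round have equal sizes. They cover at least half of $G_r$, because $\lfloor z\rfloor\ge z/2$ for $z\ge1$. So on this event each round serves at least $\frac12\cdot\frac12\cdot\frac14|G_r|=|G_r|/16$ users, and there is no abort.

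(c) If round $r$ is executed, the abort rule guarantees
\[k+1\le K\le|G_r|\le(15/16)^{r-1}n.\]
The number $R$ of rounds is therefore $O(\tau)$, and
\begin{equation}\label{eq:blocks}
\sum_{r=1}^Rb_r\le R+2k\sum_{r=1}^R\left(\frac1{r^2}+\frac1\tau\right)=O(k+\tau)=O(k+\ln n).
\end{equation}
A block $B$ in round $r$ uses $4M+|B|s=O((d+|B|\lambda_r)/\eps)$ samples. Moreover,
\[\sum_{r=1}^R|G_r|\lambda_r\le n\sum_{r\ge1}(15/16)^{r-1}\lambda_r=O\left(n\ln\frac{d+k}\delta\right).\]
With~\eqref{eq:blocks}, this gives the claimed bound for the while-loop.

The final loop uses $O((Kd+K\ln K+K\ln(1/\delta))/\eps)$ samples. Here $K=O(k+\ln n)=O(n)$. If $k\ge\tau$, then $K\ln K\le6n\ln(6k)$; otherwise $K\ln K=O(\ln^2n)=O(n)$. So the final loop also obeys the bound.

Lastly, $4^\tau\le4\sqrt{2n/(k+1)}$. By~\eqref{eq:blocks}, the number of calls to $\Learn$ is at most
\[K+4^\tau\sum_{r=1}^Rb_r=O\big(\sqrt{nk}+\sqrt n\ln n\big)=O(n).\qedhere\]
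\end{proof}

Apart from calling $\Learn$, the algorithm only draws examples, evaluates classifiers on them and counts. It thus runs in polynomial time whenever $\O_{\F}$ and the classifiers it returns do.

\section{Sample Complexity Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
For all $n\ge2$, $d\ge1$, $\eta\in[0,1]$ and $\eps,\delta\in(0,0.1]$,
\[m_{n,d}(\eps,\delta,\eta)=\Omega\left(\frac{d(k+\ln n)+n\ln((d+k)/\delta)}{\eps}\right).\]
\end{theorem}

Fix parameters in this range and write $m=m_{n,d}(\eps,\delta,\eta)$. The theorem follows from three lemmas.

\begin{lemma}\label{lem:levels}
If $d\ge200$, then $m=\Omega(d\ln(\min\{n,d\})/\eps)$. This holds even for $\eta=0$.
\end{lemma}

\begin{lemma}\label{lem:search}
Let $u=\min\{n,\max\{d,k\}\}$. Then $m=\Omega(n\ln(u/\delta)/\eps)$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4.1]{qiao}}]\label{lem:mimic}
$m=\Omega(kd/\eps)$.
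\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:mimic} accounts for the term $kd$. If $d\le n$, then $u=\max\{d,k\}$. In this case $d+k\le2u$ and $d\ln n=d\ln d+d\ln(n/d)\le n\ln u+n$, so Lemma~\ref{lem:search} accounts for both remaining terms.

If $d>n$, then $u=n$. We have $d\ln n=O(\eps m)$, by Lemma~\ref{lem:levels} when $d\ge200$ and by Lemma~\ref{lem:search} when $d<200$. Also,
\[n\ln\frac{d+k}\delta\le n\ln\frac{2n}\delta+n\ln\frac dn\le n\ln\frac{2n}\delta+d=O(\eps m).\qedhere\]
\end{proof}

To prove the lemmas, fix an $(\eps,\delta,\eta)$-learning algorithm $\A$ with finite expected sample size. We run it on a random instance from a finite family and bound its expected number of queries from below. Each domain has a dummy point $0$, whose label is $0$. An example at any other point is called \emph{informative}. If each answer is informative with probability at most $4\eps$ given the past, then summing over the queries gives
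\begin{equation}\label{eq:wald}
\E[\text{number of informative examples}]\le4\eps\cdot\E[\text{number of queries}].
\end{equation}

\subsection{The Cost of Heterogeneity}
We give each user a hidden level, with each level about half as populous as the one before. The labels at level $j$ are determined by a secret vector $w_j$ of $\Theta(d)$ bits. An informative example reveals one linear equation about the secret of its own level, and one about each lower secret. This nesting keeps the VC-dimension below $d$, although there are logarithmically many independent secrets.

Querying only a user of the highest level would be cheap, but the algorithm does not know where to find one. The users at level $j$ look exactly like those above them until $\Omega(d)$ equations about $w_j$ have been collected. About half of these equations will thus come from level $j$ itself, and will say nothing about the higher secrets.

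\paragraph{The class.}
Let $d\ge200$ and set
\[N=\min\{n,\lfloor\sqrt d\rfloor\},\qquad L=\lfloor\log_2N\rfloor+1,\qquad q=\lfloor d/10\rfloor,\qquad p=q-7\ge d/20.\]
The domain is $\X=\{0\}\cup([N]\times\mathbb F_2^q\times\mathbb F_2^L)$. For levels $\ell\in[L]^N$ and secrets $w=(w_1,\ldots,w_L)\in(\mathbb F_2^q)^L$, define $f_{\ell,w}(0)=0$ and
\[f_{\ell,w}(i,a,v)=1\iff \ip{w_j}a=v_j\text{ for all }j<\ell_i,\text{ and }\ip{w_{\ell_i}}a=1.\]

\begin{claim}\label{claim:vc}
The class of all functions $f_{\ell,w}$ has VC-dimension less than $d$.
\end{claim}
\begin{proof}
First fix $\ell$, and suppose that $\{f_{\ell,w}\}_w$ shatters $q+1$ points. None of them is $0$. Their $a$-components are linearly dependent, so those of some nonempty subset $C$ sum to zero. Choose $x=(i,a,v)\in C$ with $\ell_i$ minimal, and consider any $w$ for which $f_{\ell,w}=1$ on $C\setminus\{x\}$.

For each $(i',a',v')\in C\setminus\{x\}$, this condition prescribes $\ip{w_j}{a'}$ for all $j\le\ell_{i'}$, and hence for all $j\le\ell_i$. Since $a$ is the sum of these vectors $a'$, it also prescribes $\ip{w_j}a$ for all $j\le\ell_i$. Thus $f_{\ell,w}(x)$ is the same for all such $w$, contradicting shattering. So for fixed $\ell$ the VC-dimension is at most $q$.

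Since $L\le N\le\sqrt d$, there are $L^N\le2^{d/2}$ choices of $\ell$. By the Sauer--Shelah lemma and the entropy bound on binomial sums, the number of labelings of any $d$ points is at most
\[2^{d/2}\sum_{j\le d/10}\binom dj\le2^{d/2}\cdot2^{0.47d}<2^d.\qedhere\]
\end{proof}

Adding one function raises the VC-dimension by at most one, and $\X$ is finite with $|\X|\ge d$. We can therefore enlarge this class to a class $\F$ of VC-dimension exactly $d$.

\paragraph{The instance.}
Draw $w$ uniformly. Independently, draw independent levels $\ell_1,\ldots,\ell_N\in[L]$ with $\Pr[\ell_i\ge j]=2^{1-j}$ for $j\in[L]$. The target is $f_{\ell,w}$, and all users are truthful. Users $i>N$ always draw the point $0$. A user $i\le N$ draws $0$ with probability $1-4\eps$. Otherwise the user draws $(i,a,v)$, where $a$ is uniform, $v_j=\ip{w_j}a$ for $j<\ell_i$, and the other coordinates of $v$ are fresh fair bits. The label of this point is $\ip{w_{\ell_i}}a$.

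Call this the \emph{real} experiment, and let $U_j=\{i\le N:\ell_i\ge j\}$. The \emph{$j$-th ideal experiment} differs in one respect: in each informative example from $U_j$, the coordinates $v_j,\ldots,v_L$ and the label are fresh fair bits.

\begin{claim}\label{claim:hide}
Fix $j\in[L]$. Consider a procedure that may know $\ell$, has access to $w$ only through the oracles, and makes no query after receiving its $p$-th informative example from $U_j$. The joint laws of $\ell$, the procedure's random bits and its transcript in the real and the $j$-th ideal experiments are within total variation distance $\gamma=2^{-7}$.
\end{claim}
\begin{proof}
Condition on $\ell$, on $w_1,\ldots,w_{j-1}$ and on the procedure's random bits. Draw in advance the uniform vectors $a^1,\ldots,a^p$ to be used in the successive informative examples from $U_j$, whichever users supply them. Users outside $U_j$ do not use $w_j,\ldots,w_L$. Hence the real transcript depends on these secrets only through the table
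\[\big(\ip{w_{j'}}{a^r}\big)_{r\in[p],\ j\le j'\le L}.\]
Each entry is used at most once, as a coordinate or as the label of the $r$-th such example. Replacing the table by independent fair bits therefore produces the ideal experiment.

Given linearly independent $a^1,\ldots,a^p$, the real table already consists of independent fair bits. The vectors are linearly dependent with probability at most $\sum_{r=1}^p2^{r-1-q}<2^{p-q}=\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Fix $j<L$. Run $\A$ until it halts or receives its $p$-th informative example from $U_j$. Let $Y_j\le p$ be the number of informative examples from $U_j$ in this truncated run. Let $Z_j$ count those among them that come from users of level exactly $j$. Probabilities refer to the real experiment unless stated otherwise.

\emph{Step 1: $\Pr[Y_j=p]\ge1/2$.}
Let $E$ be the event that $U_j\ne\emptyset$ and $\A$ halts with $Y_j<p$. On $E$, continue by querying user $i=\min U_j$ until an informative example $(x,y)$ arrives. Set $X=1/2$ if $f_i(x)\ne y$, and $X=-1/2$ otherwise. Outside $E$, set $X=0$. This extended procedure satisfies the hypothesis of Claim~\ref{claim:hide}. In the ideal experiment $y$ is a fresh fair bit, so $X$ has mean zero. Hence $\E[X]\ge-\gamma$ in the real experiment.

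On the other hand, whenever $\A$ succeeds, $f_i$ errs on a fresh informative example of user $i$ with probability less than $\eps/(4\eps)=1/4$. Therefore
\[\E[X]\le-\frac14\Pr[E\text{ and }\A\text{ succeeds}]+\frac12\Pr[E\text{ and }\A\text{ fails}]\le-\frac14\Pr[E]+\frac34\delta.\]
It follows that $\Pr[E]\le3\delta+4\gamma<0.34$. Since $2^j\le N$, we also have $\Pr[U_j=\emptyset]\le\exp(-N2^{1-j})\le e^{-2}<0.14$. As $\A$ halts almost surely, $\Pr[Y_j<p]<1/2$.

\emph{Step 2: $\E[Z_j]\ge p/5$.}
In the ideal experiment, both the oracles and the truncation rule depend on $\ell$ only through $(\min\{\ell_i,j\})_{i\le N}$. Given this vector and the transcript, each member of $U_j$ thus still has level exactly $j$ with probability $1/2$. So $Z_j-Y_j/2$ has mean zero in the ideal experiment. It takes values in $[-p/2,p/2]$, and Claim~\ref{claim:hide} with Step 1 gives
\[\E[Z_j]\ge\frac12\E[Y_j]-\gamma p\ge\frac p4-\frac p{128}\ge\frac p5.\]

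\emph{Step 3: summing over the levels.}
All of $Z_1,\ldots,Z_{L-1}$ are defined on one full real run of $\A$. They count disjoint sets of informative examples, since they concern different levels. By~\eqref{eq:wald}, the expected number of queries is at least
\[\frac{(L-1)p}{20\eps}\ge\frac{d\lfloor\log_2N\rfloor}{400\eps}=\Omega\left(\frac{d\ln\min\{n,d\}}\eps\right).\qedhere\]
\end{proof}

Step 1 uses only the error probability of $f_i$ on a fresh example. The proof therefore also covers randomized classifiers, which are permitted in~\cite{ahz}.

\subsection{The Cost of Rare Examples and of Impostors}
For the other two lemmas, let $\X=\{0,1,\ldots,d\}$ and let $\F$ consist of all binary functions with $f(0)=0$. This class has VC-dimension $d$.

\begin{proof}[Proof of Lemma~\ref{lem:search}]
A user \emph{marked with $(z,y)$} answers each query independently, with $(z,y)$ with probability $\eps$ and with $(0,0)$ otherwise. An unmarked user always answers $(0,0)$. Let $T_i$ be the number of queries to user $i$, and let $T=\sum_iT_i$.

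We first show that $m\ge0.8n/\eps$. Write $\E_0$ for expectation when nobody is marked. Suppose instead that only user $i$ is marked, truthfully, with $(1,y)$ for a fair bit $y$. Then $\A$ never sees the mark with probability $\E_0[(1-\eps)^{T_i}]\ge1-\eps\E_0[T_i]$, and in that case it fails with probability at least $1/2$. Hence $\E_0[T_i]\ge(1-2\delta)/\eps\ge0.8/\eps$. Summing over $i$ gives the bound, which proves the lemma when $u/\delta<6400$.

Now let $u/\delta\ge6400$. Form $u$ disjoint groups of $\nu=\lfloor n/u\rfloor$ users, so that $u\nu\ge n/2$. Independently for each group $j$, with probability $1/2$ mark nobody, and otherwise mark one uniformly random member with $(z_j,y_j)$, where $y_j$ is a fair bit. We take $z_j=j$ if $u\le d$. Otherwise $u\le k$, and we take $z_j=1$ for all $j$.

Say that $\A$ \emph{misses} group $j$ if the group has a marked user $i$ with $f_i(z_j)\ne y_j$. The probability of missing some group is at most $2\delta$. Indeed, if $u\le d$, one target agrees with all marks, and any miss is a failure. If $u>d$, then for each $y\in\{0,1\}$ the same oracles form an admissible instance with $f^*(1)=y$, in which the at most $k$ users marked $(1,1-y)$ are the adversaries. So for each $y$, a group with $y_j=y$ is missed with probability at most $\delta$.

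Condition on the random bits of $\A$ and on its full transcript. The hidden states of the groups remain independent, because both the prior and the likelihood factor over groups. Let $Q$ be the set of groups that produced no informative example. For $j\in Q$, the posterior odds that group $j$ has a marked user are
\[\theta_j=\frac1\nu\sum_{i\text{ in group }j}(1-\eps)^{T_i}\le1,\]
and $y_j$ is still a fair bit, independent of who is marked. Group $j$ is thus missed with conditional probability $\theta_j/(2(1+\theta_j))\ge\theta_j/4$. If $|Q|\ge u/2$, convexity and $\eps\le0.1$ give
\[\sum_{j\in Q}\theta_j\ge|Q|(1-\eps)^{T/(\nu|Q|)}\ge\frac u2(1-\eps)^{4T/n}\ge\frac u2e^{-5\eps T/n}.\]
In that case the conditional probability $\pi$ of missing some group satisfies
\[\pi\ge1-\exp\left(-\frac u8e^{-5\eps T/n}\right).\]

Every group without a mark lies in $Q$, so $\Pr[|Q|\ge u/2]\ge1/2$. Since $\E[\pi]\le2\delta$, we have $\Pr[\pi\ge6\delta]\le1/3$. With probability at least $1/6$, then, both $|Q|\ge u/2$ and $\pi<6\delta$. On this event,
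\[\frac u8e^{-5\eps T/n}\le-\ln(1-6\delta)\le10\delta,\qquad\text{so}\qquad
T\ge\frac n{5\eps}\ln\frac u{80\delta}\ge\frac n{10\eps}\ln\frac u\delta.\]
Hence $\E[T]\ge n\ln(u/\delta)/(60\eps)$.
\end{proof}

For completeness we include the argument of~\cite{qiao} for the last lemma, with constants suited to our parameter range.

\begin{proof}[Proof of Lemma~\ref{lem:mimic}]
Draw $g_1,\ldots,g_k\in\F$ independently and uniformly. Each user $i\le k$ draws each point of $[d]$ with probability $4\eps/d$, draws $0$ otherwise, and labels by $g_i$. The other users always answer $(0,0)$. For each $i\le k$, these oracles form an admissible instance with target $g_i$ in which user $i$ is truthful. The fraction $\phi_i$ of $[d]$ on which $f_i\ne g_i$ therefore has $\E[\phi_i]\le1/4+\delta\le0.35$.

Let $I_i$ be the number of informative examples from user $i$. Given the transcript, $g_i$ is uniform on the points that user $i$ has not shown, so $\E[\phi_i]\ge\frac12(1-\E[I_i]/d)$. Thus $\E[I_i]\ge0.3d$. Summing over $i\le k$ and applying~\eqref{eq:wald} gives $m\ge0.3kd/(4\eps)$.
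\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\section{Discussion: Must the Number of Adversaries Be Known?}
The model supplies a bound on the number of adversaries, which may be unavailable in practice. By Theorem~\ref{thm:upper}(a), an underestimate can make our algorithm abort but is unlikely to make it give a wrong answer. We can therefore guess the bound, doubling the sample budget at each attempt, as Deng and Qiao~\cite{dq} do for the number of labeling functions. Write $\Phi(k)=d(k+\ln n)+n\ln((d+k)/\delta)$.

\begin{proposition}
For $n\ge2$ and $\eps,\delta\in(0,0.1]$, there is an algorithm that is not given $\eta$ and has the following guarantee. If there are $k^*$ adversaries, then with probability at least $1-\delta$ it draws $O(\Phi(k^*)/\eps)$ samples and gives every truthful user a classifier of error less than $\eps$.
\end{proposition}
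\begin{proof}
For $j=0,1,\ldots$, let $k_j$ be the largest integer $k\le n$ with $\Phi(k)\le2^j\Phi(0)$. Skipping repeated values, run Algorithm~\ref{alg:main} with parameters $k_j$ and $\delta_j=\delta/(k_j+2)^2$. Return the output of the first run that does not abort. Run $j$ draws $O(\Phi(k_j)/\eps)=O(2^j\Phi(0)/\eps)$ samples, and the values $\delta_j$ used sum to less than $\delta$.

Let $j^*$ be the first index with $k_{j^*}\ge k^*$, so that $2^{j^*}\Phi(0)\le2\Phi(k^*)$. By Theorem~\ref{thm:upper}(a) and (b), with probability at least $1-\delta$ no run returns a bad classifier and run $j^*$, if reached, does not abort. The sample bounds up to run $j^*$ sum to $O(\Phi(k^*)/\eps)$.
\end{proof}

Two questions lie beyond these results. Our outputs are majority votes, which the model permits, and we have not determined the sample complexity when each $f_i$ must belong to $\F$. Also, our lower bound concerns noiseless labels. It does not decide whether agnostic multi-distribution learning requires $\Omega(d\ln n/\eps^2)$ samples.

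\begin{thebibliography}{99}
\bibitem{ahz} P.~Awasthi, N.~Haghtalab and E.~Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. COLT 2023. arXiv:2307.12135.
\bibitem{bhpq} A.~Blum, N.~Haghtalab, A.~D.~Procaccia and M.~Qiao. Collaborative PAC learning. NIPS 2017.
\bibitem{czz} J.~Chen, Q.~Zhang and Y.~Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. NeurIPS 2018. arXiv:1805.09217.
\bibitem{dq} Y.~Deng and M.~Qiao. Collaborative learning with different labeling functions. ICML 2024. arXiv:2402.10445.
\bibitem{hjz} N.~Haghtalab, M.~I.~Jordan and E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS 2022.
\bibitem{hmq} N.~Haghtalab, O.~Montasser and M.~Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
\bibitem{hanneke} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research} 17, 2016. arXiv:1507.00473.
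\bibitem{kfal} N.~Konstantinov, E.~Frantar, D.~Alistarh and C.~H.~Lampert. On the sample complexity of adversarial multi-source PAC learning. ICML 2020. arXiv:2002.10384.
\bibitem{nz} H.~L.~Nguyen and L.~Zakynthinou. Improved algorithms for collaborative PAC learning. NeurIPS 2018. arXiv:1805.08356.
\bibitem{peng} B.~Peng. The sample complexity of multi-distribution learning. COLT 2024.
\bibitem{qiao} M.~Qiao. Do outliers ruin collaboration? ICML 2018. arXiv:1805.04720.
\bibitem{rz} D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
\bibitem{zzcdl} Z.~Zhang, W.~Zhan, Y.~Chen, S.~S.~Du and J.~D.~Lee. Optimal multi-distribution learning. COLT 2024.
\end{thebibliography}

\end{document}
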